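# Subgradient Algorithm on Riemannian Manifolds with Integral Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method for convex functions is known to converge on complete Riemannian manifolds with sectional curvature bounded below. We prove convergence in dimension $n$ when the lower bound holds only up to an error controlled in $L^p$, $p>n-1$. Near the points where the error is nonzero, we assume an upper curvature bound and a lower bound on the injectivity radius, both automatic on Hadamard manifolds. The steps taken there must have summable $\beta$th powers, for an explicit $\beta<2$. For Hadamard manifolds with curvature in $L^p$, the largest admissible exponent is $\beta=2-(n-1)/(2p)$.

**Key Words.** Nonsmooth convex optimization, subgradient methods, Riemannian manifolds, integral curvature bounds, holonomy.

## 1. Introduction

Ferreira and Oliveira (Ref. 1) extended the subgradient method to the problem

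$$\min_{x\in M}f(x),$$

where $f$ is a real-valued convex function on a complete Riemannian manifold $M$. They assumed sectional curvature $K\ge0$ and steps with $\sum t_k=\infty$, $\sum t_k^2<\infty$. They proved that $\liminf f(x_k)=\inf f$ and that the iterates converge to a minimizer if there is one. They asked what happens without a curvature hypothesis.

Wang (Ref. 2) and Ferreira, Louzeiro, and Prudente (Ref. 3, Theorem 3) weakened the hypothesis to $K\ge-\kappa$; these are the results closest to ours. The complexity estimates of Ref. 4 and the recent study of diminishing steps in Ref. 5 also use a pointwise lower bound. Such a bound has been avoided by restricting the objective to horospherically convex classes (Refs. 6–7), or by supplying the algorithm with local geometric estimates (Ref. 8).

Here the algorithm and the class of functions are left unchanged, and the pointwise bound is replaced by an integral one. Let $\rho(x)\ge0$ be the amount by which the curvature at $x$ falls below $-\kappa$, and let $p>n-1$, where $n=\dim M$. Near the set $\{\rho>0\}$, and only there, we assume that $K\le\kappa$ and that the injectivity radius is bounded below. Theorem 5.1 gives the conclusions of Ref. 1 if, for example, the integral of $\rho^p$ over the ball of radius $R$ is $O(R^{2p+1})$ and the steps taken near $\{\rho>0\}$ also satisfy

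$$\sum t_k^{\,2-(n-1)/(2p)}<\infty .$$

For $\rho\equiv0$, this is the convergence theorem of Refs. 1 and 3 for real-valued functions. In general, the curvature may tend to $-\infty$ at any prescribed rate along a geodesic (Example 5.1). Neither the step exponent nor the growth exponent $2p+1$ can be increased (Corollary 5.3).

The proof rests on the inequality

$$d(x_{k+1},z)\le d(x_k,z)+Ct_k^2\Big[\ell^{-1}+t_k^{-(n-1)/p}\,\ell^{1-1/p}\,\|\rho\|_{L^p(B_{2\ell}(x_k))}\Big],$$

valid for small $\ell>0$ when $f(z)\le f(x_k)$. We obtain it from the holonomy of thin triangles, and we sum the errors with a maximal inequality.

Several tools are borrowed. The volume estimate in Lemma 4.1 is of the type developed by Petersen, Shteingold, and Wei (Refs. 9–10), and the range $p>n-1$ already occurs in Ref. 9. The distance coordinates in Lemma 4.2 come from Alexandrov geometry (Refs. 11–12). Averaging over the vertex of a cone goes back to Federer and Fleming (Ref. 13). Once the iterates are known to be bounded, we use the quasi-Fejér argument of Refs. 1 and 14.

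## 2. Basic Concepts

Throughout, $M$ is a connected complete Riemannian manifold of dimension $n\ge2$. We write $B_R(x)$ for an open ball, $\gamma_v$ for the geodesic with initial velocity $v$, and $\|\cdot\|_{p,A}$ for the norm of $L^p(A)$. A Hadamard manifold is complete and simply connected, with $K\le0$.

**Definition 2.1.** A function $f:M\to\mathbb R$ is convex if $f\circ\gamma$ is convex for each geodesic $\gamma$. The subdifferential $\partial f(x)$ consists of the vectors $s\in T_xM$ such that

$$f(\gamma_v(t))\ge f(x)+t\langle s,v\rangle,\qquad v\in T_xM,\ t\ge0 .$$

A convex function is locally Lipschitz. Its subdifferentials are nonempty, and they are uniformly bounded on bounded sets (Ref. 15).

**Theorem 2.1.** Let $D=d(x,z)$, and let $v,w\in T_xM$ be unit vectors with $\gamma_w(D)=z$. If $H\ge0$ and $K\ge-H$ on the closed ball with center $z$ and radius $D+t$, then

$$d^2(\gamma_v(t),z)\le D^2-2tD\langle v,w\rangle+[1+\sqrt H(D+t)]\,t^2 .$$

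**Proof.** By Hessian comparison in the sense of support functions (Ref. 16), the function $\tau\mapsto d^2(\gamma_v(\tau),z)-[1+\sqrt H(D+t)]\tau^2$ is concave on $[0,t]$. By the first variation formula, its right derivative at $0$ is at most $-2D\langle v,w\rangle$. $\square$

**Theorem 2.2** (Rauch and Bishop). Let $\kappa\ge0$ and $\kappa R^2\le1/4$. Suppose that $K\le\kappa$ on $B_R(y)$ and that the injectivity radius at $y$ is at least $R$, so that $\log_y=\exp_y^{-1}$ is defined on $B_R(y)$. In this ball:

- (a) the singular values of $(d\exp_y)_\xi$ are at least $1-\kappa\|\xi\|^2$;
- (b) along a radial geodesic, a Jacobi field vanishing at $y$ has nondecreasing norm;
- (c) if $J$ is the Jacobian of $\exp_y$, $\|e\|=1$, and $Y(s)=J(se)^{1/(n-1)}$, then $(sY)''\le-(n-1)^{-1}\mathrm{Ric}(\gamma_e',\gamma_e')\,sY$.

**Proof.** See Refs. 16–17. $\square$

**Definition 2.2.** For a piecewise smooth closed curve $c$, let $\mathrm{hol}(c)$ be the operator norm of $P_c-\mathrm{Id}$, where $P_c$ is parallel transport around $c$.

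This number is at most $2$. It is independent of the base point and the orientation, and it is subadditive under concatenation of loops.

**Theorem 2.3.** If $F(s,\lambda)$ is a piecewise smooth homotopy of closed curves from $c$ to a point, then

$$\mathrm{hol}(c)\le C(n)\iint |K|_{\max}(F)\,\|\partial_sF\|\,\|\partial_\lambda F\|\,ds\,d\lambda ,$$

where $|K|_{\max}(x)$ is the largest absolute value of a sectional curvature at $x$.

**Proof.** See Ref. 18, Section 6.2. $\square$

**Theorem 2.4** (Hardy and Littlewood). Let $\mu$ be a finite Borel measure on $\mathbb R$, and let $\lambda>0$. The set of $r$ such that $\mu([r-s,r+s])>\lambda s$ for some $s>0$ has Lebesgue measure at most $6\mu(\mathbb R)/\lambda$.

**Proof.** See Ref. 19, Theorem 7.4. $\square$

## 3. Definition of the Problem and the Algorithm

Let $f:M\to\mathbb R$ be convex, with infimum $f^*\ge-\infty$ and set of minimizers $\mathcal O^*$, possibly empty. We study the algorithm of Ref. 1.

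**Algorithm 3.1.** The data are $x_1\in M$ and positive steps $t_1,t_2,\dots$

- Step 0. Set $k=1$.
- Step 1. Take any $s_k\in\partial f(x_k)$, and terminate if $s_k=0$.
- Step 2. Set $v_k=-s_k/\|s_k\|$ and $x_{k+1}=\gamma_{v_k}(t_k)$.
- Step 3. Increase $k$ by one and return to Step 1.

Termination occurs only at a minimizer, so we consider infinite sequences.

Fix $\kappa\ge0$, a real number $p>n-1$, and a point $o\in M$. With $K_{\min}(x)$ the least sectional curvature at $x$, define

$$\rho(x)=\max\{0,-\kappa-K_{\min}(x)\},\qquad I(R)=\int_{B_R(o)}\rho^p .$$

Let $E_r$ be the set of points at distance less than $r$ from $\{\rho>0\}$. It is empty when $K\ge-\kappa$ everywhere. We assume:

**(H)** There is $r_0>0$ such that, at each point of $E_{r_0}$, we have $K\le\kappa$ and the injectivity radius is at least $r_0$.

Every Hadamard manifold satisfies (H), as does every manifold with $K\ge-\kappa$. The size of $\rho$ will be limited by either of two conditions, each with its own exponent $\beta\in(1,2)$:

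**(C1)** $\displaystyle\int_1^\infty\big[1+I(R)/R\big]^{-1/(2p)}dR=\infty$, with $\ \beta=2-\dfrac{n-1}{2p}$;

**(C2)** $\displaystyle\sup_{x\in M}\|\rho\|_{p,B_1(x)}<\infty$, with $\ \beta=2-\dfrac{n-1}{2p-1}$.

Finally, set

$$\epsilon_k=t_k^\beta\ \text{ if }x_k\in E_{r_0},\qquad \epsilon_k=t_k^2\ \text{ otherwise}.\tag{1}$$

The condition $\sum t_k^\beta<\infty$ implies $\sum\epsilon_k<\infty$, whatever the iterates are.

## 4. Preliminary Results

Assume (H) throughout this section, and put $r_1=\min\{1,r_0,\kappa^{-1/2}\}/20$, omitting the last entry if $\kappa=0$. Theorem 2.2 then applies to $B_{10r_1}(y)$ for each $y\in E_{10r_1}$. The letter $C$ denotes constants depending only on $n$ and $p$. Define

$$\omega(y,R)=\kappa R^2+R^{2-n/p}\|\rho\|_{p,B_R(y)} .$$

This quantity is invariant when the metric is rescaled, with $\kappa$ rescaled accordingly. Since $p>n/2$, we have $\omega(y',R')\le\omega(y,R)$ whenever $d(y,y')+R'\le R$.

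We show first that normal coordinates almost preserve distances when $\omega$ is small.

**Lemma 4.1.** For each $\eta>0$ there is $\varepsilon=\varepsilon(n,p,\eta)>0$ with the following property. If $y\in E_{6r_1}$, $0<R\le r_1$, and $\omega(y,2R)\le\varepsilon$, then

$$\big|\,d(x,x')-\|\log_yx-\log_yx'\|\,\big|\le\eta R,\qquad x,x'\in B_R(y).$$

**Proof.** Rescale so that $R=1$, and take $\varepsilon\le1/4$. Then $4\kappa\le\varepsilon$ and $\|\rho\|_{p,B_2(y)}\le\varepsilon$. By Theorem 2.2(a), $\|d\log_y\|\le(1-\varepsilon)^{-1}$ on $B_2(y)$. This ball contains a minimal geodesic from $x$ to $x'$, so

$$\|\log_yx-\log_yx'\|\le d(x,x')+4\varepsilon .$$

For the opposite inequality, we estimate the Jacobian $J$. Given a unit vector $e$, let $Y$ be as in Theorem 2.2(c), and set

$$\bar Y=\max_{[0,2]}Y,\qquad m(e)=\int_0^2\rho(\gamma_e(s))^p\,(sY(s))^{n-1}ds .$$

The integral of $m$ over the unit sphere is at most $\varepsilon^p$. Integrating $(sY)''\le(\kappa+\rho)sY$ twice and using Hölder's inequality, we get

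$$\bar Y\le1+\int_0^2(\kappa+\rho)\,sY\,ds\le1+2\kappa\bar Y+4\,m(e)^{1/p}\,\bar Y^{1-(n-1)/p}.$$

Put $\delta=\sqrt\varepsilon$, so that $2\kappa\le\delta/4$. If $\bar Y\ge1+\delta$, division by $\bar Y$ gives $\delta/4\le4m(e)^{1/p}\bar Y^{-(n-1)/p}$. Hence, in all cases,

$$J(se)\le(1+\delta)^{n-1}+(16/\delta)^p\,m(e),\qquad 0\le s\le2 .$$

Let $g=(\|d\exp_y\|-1)_+$. Theorem 2.2(a) gives $\|d\exp_y\|\le(1-\varepsilon)^{1-n}J$, and therefore

$$\int_{\|\xi\|<2}\big[(J-1)_++g\big]\,d\xi\le C\sqrt\varepsilon .\tag{2}$$

Fix $\sigma\in(0,1)$, and let $A=\log_yB_\sigma(x)$ and $A'=\log_yB_\sigma(x')$. These sets lie within $2\sigma$ of $\log_yx$ and $\log_yx'$, respectively. By Theorem 2.2(a) at $x$ and $x'$, both balls have volume at least $\sigma^n/C$. By (2), the Lebesgue measures $|A|$ and $|A'|$ have a lower bound of the same form once $\varepsilon$ is small in terms of $\sigma$.

Integrating first in $\xi$ for $s\le1/2$, and first in $\xi'$ for $s\ge1/2$, we find

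$$\int_A\int_{A'}\int_0^1g((1-s)\xi+s\xi')\,ds\,d\xi'\,d\xi\le C(|A|+|A'|)\sqrt\varepsilon .$$

Thus, for some $\xi\in A$ and $\xi'\in A'$, the image under $\exp_y$ of the segment $[\xi,\xi']$ has length at most $\|\xi-\xi'\|+C\sigma^{-n}\sqrt\varepsilon$. Consequently,

$$d(x,x')\le\|\log_yx-\log_yx'\|+6\sigma+C\sigma^{-n}\sqrt\varepsilon .$$

It remains to choose $\sigma$, and then $\varepsilon$, small. $\square$

Lemma 4.1 is too coarse to be applied to the steps directly. It does provide coordinates in which we can prove an estimate that is linear in $\omega$.

**Lemma 4.2.** There is $L=L(n)\ge2$ with the following property. Let $y\in E_{4r_1}$ and $0<Lt\le r_1$. If $c$ is a closed curve through $y$ made of at most four minimal geodesics, each of length at most $2t$, then

$$\mathrm{hol}(c)\le C\,\omega(y,Lt).$$

**Proof.** Rescale so that $t=1$. Let $\eta\in(0,1/10)$, to be fixed in terms of $n$, and put $R=20/\eta$ and $L=10R$. Since $\mathrm{hol}(c)\le2$, we may assume that $\omega(y,L)\le\varepsilon(n,p,\eta)$.

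Take an orthonormal basis $e_1,\dots,e_n$ of $T_yM$, and let $a_i=\exp_y(Re_i)$. For $y'\in B_{20}(y)$, Lemma 4.1 applies with radius $2R$ both at $y$ and at $y'$. It gives

$$\big|\,\|\log_{y'}a_i-\log_{y'}a_j\|-\sqrt2R\,\big|\le4\eta R,\qquad i\ne j .$$

Also $|\,\|\log_{y'}a_i\|-R\,|\le\eta R$. Thus the unit gradients of the functions $d(\cdot,a_i)$ at $y'$ have mutual inner products $O(\eta)$. Fix $\eta$ so small that the differential of the smooth map

$$\Phi=\big(d(\cdot,a_1)-R,\dots,d(\cdot,a_n)-R\big)$$

has all its singular values in $[1/2,2]$ on $B_{20}(y)$.

Let $U=\{\xi\in\mathbb R^n:\|\xi\|<10\}$. Each segment $[0,\xi]\subset U$ lifts through $\Phi$ to a curve starting at $y$, of length less than $20$. The endpoints define a smooth map $\Psi:U\to B_{20}(y)$ with $\Phi\circ\Psi=\mathrm{Id}$. This map is injective and $2$-Lipschitz, with Jacobian at least $2^{-n}$. Hence $g=(\kappa+\rho)\circ\Psi$ satisfies

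$$\|g\|_{p,U}\le C\,\omega(y,L).\tag{3}$$

Parameterize $c$ by arc length, and let $\tilde c=\Phi\circ c$. Then $\|\tilde c\|\le8$, and $c=\Psi\circ\tilde c$ by uniqueness of lifts. Because the sides of $c$ are minimal, on each side we have

$$|s-s'|/2\le\|\tilde c(s)-\tilde c(s')\|\le2|s-s'|.\tag{4}$$

For $\|b\|<1$, apply Theorem 2.3 to $F(s,\lambda)=\Psi((1-\lambda)\tilde c(s)+\lambda b)$. By (H), $|K|_{\max}\le\kappa+\rho$ on $B_{20}(y)$, so

$$\mathrm{hol}(c)\le C\int\!\!\int_0^1g((1-\lambda)\tilde c(s)+\lambda b)\,d\lambda\,ds .$$

Average over $b$ and substitute $\xi=(1-\lambda)\tilde c(s)+\lambda b$. Here $db=\lambda^{-n}d\xi$ and $\lambda\ge\|\xi-\tilde c(s)\|/9$. Integration in $\lambda$ gives

$$\mathrm{hol}(c)\le C\int_Ug(\xi)\,Q(\xi)\,d\xi,\qquad Q(\xi)=\int\|\xi-\tilde c(s)\|^{1-n}ds .\tag{5}$$

Consider one side of $\tilde c$. Let $\delta(\xi)$ be the distance from $\xi$ to that side, attained at the parameter $s_0$. By (4),

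$$\|\xi-\tilde c(s)\|\ge\max\{\delta(\xi),|s-s_0|/4\}.$$

So this side contributes at most $C\delta^{2-n}(1+|\log\delta|)$ to $Q$. The set $\{\xi\in U:\delta(\xi)<h\}$ has measure at most $Ch^{n-1}$. With $p'=p/(p-1)$, the hypothesis $p>n-1$ is equivalent to $(n-2)p'<n-1$. Summing over dyadic values of $h$, we obtain $\|Q\|_{p',U}\le C$. The result follows from (3), (5), and Hölder's inequality. $\square$

**Theorem 4.1.** Let $v,w\in T_xM$ be unit vectors with $\gamma_w(d(x,z))=z$. For $t>0$ and $0<\ell\le\min\{r_1,d(x,z)\}$,

$$d(\gamma_v(t),z)\le d(x,z)-t\langle v,w\rangle+Ct^2\Big[\ell^{-1}+t^{-(n-1)/p}\ell^{1-1/p}\|\rho\|_{p,B_{2\ell}(x)}\Big].$$

**Proof.** If $Lt>\ell$, then $2t\le2Lt^2/\ell$ and the triangle inequality suffices. Assume that $Lt\le\ell$. Let $a=\gamma_w(\ell)$ and $u(\tau)=d(\gamma_v(\tau),a)$. Since

$$d(\gamma_v(t),z)-d(x,z)\le u(t)-\ell,$$

it is enough to estimate $u(t)$.

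If $x\notin E_{3r_1}$, then $K\ge-\kappa$ on $B_{3r_1}(x)$. Theorem 2.1, applied to the point $a$, yields

$$u(t)\le\frac{u(t)^2+\ell^2}{2\ell}\le\ell-t\langle v,w\rangle+t^2/\ell .$$

Now let $x\in E_{3r_1}$. Fix $\tau\in[0,t]$, and put $y=\gamma_v(\tau)$. Let $T$ be the geodesic triangle with vertices $a,x,y$. Let $\xi_x,\xi_y\in T_aM$ be the unit vectors pointing to $x$ and $y$. Theorem 2.2(a) gives $\|\log_ay-\log_ax\|\le2t$, so $\|\xi_y-\xi_x\|\le4t/\ell$.

Denote parallel transport along the sides of $T$ by $P_{ax}$, $P_{ay}$, $P_{yx}$. Then $u'(\tau)=\langle v,P_{yx}P_{ay}\xi_y\rangle$ and $P_{ax}\xi_x=-w$. Hence

$$u'(\tau)\le-\langle v,w\rangle+4t/\ell+\mathrm{hol}(T).\tag{6}$$

Set $c_\tau(s)=\exp_a(s\log_a\gamma_v(\tau))$ for $0\le s\le1$. The Jacobi field $\partial_\tau c_\tau$ vanishes at $s=0$ and has norm one at $s=1$. By Theorem 2.2(b), $d(c_0(s),c_\tau(s))\le t$.

Let $N=\lceil\ell/t\rceil\le2\ell/t$ and $y_i=c_0(i/N)$. Join each $y_i$ to $c_\tau(i/N)$ by a minimal geodesic. This decomposes $T$ into $N$ loops to which Lemma 4.2 applies, so

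$$\mathrm{hol}(T)\le C\sum_{i=1}^N\omega(y_i,Lt).$$

The points $y_i$ are spaced at least $t/2$ apart on a minimal geodesic. Thus the balls $B_{Lt}(y_i)\subset B_{2\ell}(x)$ cover no point more than $4L+1$ times. By Hölder's inequality and $\kappa\ell^2\le1$,

$$\begin{aligned}\mathrm{hol}(T)&\le C\big[N\kappa t^2+t^{2-n/p}N^{1-1/p}\|\rho\|_{p,B_{2\ell}(x)}\big]\\&\le Ct\big[\ell^{-1}+t^{-(n-1)/p}\ell^{1-1/p}\|\rho\|_{p,B_{2\ell}(x)}\big].\end{aligned}\tag{7}$$

Insert (7) in (6) and integrate over $[0,t]$. $\square$

**Corollary 4.1.** Let $\{x_k\}$ be generated by Algorithm 3.1. If $f(z)\le f(x_k)$ and $0<\ell\le\min\{r_1,d(x_k,z)\}$, then

$$d(x_{k+1},z)\le d(x_k,z)+Ct_k^2\Big[\ell^{-1}+t_k^{-(n-1)/p}\ell^{1-1/p}\|\rho\|_{p,B_{2\ell}(x_k)}\Big].\tag{8}$$

**Proof.** Let $w$ be the unit initial vector of a minimal geodesic from $x_k$ to $z$. By Definition 2.1,

$$d(x_k,z)\langle v_k,w\rangle\ge[f(x_k)-f(z)]/\|s_k\|.\tag{9}$$

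So $\langle v_k,w\rangle\ge0$, and Theorem 4.1 gives the result. $\square$

Under (C1), the error in (8) may be large at an individual step. However, an unbounded sequence has to cross every large sphere centered at $z$, and the error is small near many of these spheres.

**Theorem 4.2.** Assume (C1) or (C2), and $\sum\epsilon_k<\infty$. If some $z\in M$ satisfies $f(z)\le f(x_k)$ for all large $k$, then $\{x_k\}$ is bounded.

**Proof.** After discarding finitely many iterates, we have $t_k\le1$ and $f(z)\le f(x_k)$ for all $k$. Write $d_k=d(x_k,z)$, so that $|d_{k+1}-d_k|\le t_k$. Below, $C'$ denotes constants independent of $k$ and $R$. If $d_k\ge1$ and $x_k\notin E_{r_0}$, then (8) with $\ell=r_1$ gives

$$d_{k+1}-d_k\le C'\epsilon_k .\tag{10}$$

Assume (C2). If $d_k\ge1$ and $x_k\in E_{r_0}$, take $\ell=r_1t_k^{(n-1)/(2p-1)}$. Both terms in the bracket of (8) are then at most $C't_k^{-(n-1)/(2p-1)}$, so (10) holds again. Therefore

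$$\max\{d_{k+1},2\}\le\max\{d_k,2\}+C'\epsilon_k$$

for all $k$, and the sequence is bounded.

Assume (C1), and suppose that $\{d_k\}$ is unbounded. Let $R=2^j>\max\{2,d_1,d(o,z)\}$. Let $\mu$ be the image under $d(\cdot,z)$ of the measure $\rho^p\,d\mathrm{vol}$ restricted to $B_{3R}(z)$. Then $\mu(\mathbb R)\le I(4R)$. Put

$$\lambda=12\,[1+I(4R)/R].$$

By Theorem 2.4, the set

$$G=\{r\in[R,2R]:\ \mu([r-s,r+s])\le\lambda s\ \text{ for all }s>0\}$$

has measure at least $R/2$. Let $N_j$ be the set of indices $k$ such that $d_k\le r\le d_{k+1}$ for some $r\in G$. We claim that

$$d_{k+1}-d_k\le C'\lambda^{1/(2p)}\epsilon_k,\qquad k\in N_j.\tag{11}$$

Such an index has $d_k\ge1$, so (10) settles the case $x_k\notin E_{r_0}$. For $x_k\in E_{r_0}$, take

$$\ell=r_1\,t_k^{(n-1)/(2p)}\lambda^{-1/(2p)}\le r_1 .$$

If $\ell<t_k$, then $d_{k+1}-d_k\le t_k\le t_k^2/\ell$. If $\ell\ge t_k$, then $|d(\cdot,z)-r|\le3\ell$ on $B_{2\ell}(x_k)$, where $r\in G\cap[d_k,d_{k+1}]$. It follows that

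$$\|\rho\|_{p,B_{2\ell}(x_k)}^p\le3\lambda\ell,$$

and (8) gives $d_{k+1}-d_k\le Ct_k^2/\ell$. Since $t_k^2/\ell=\lambda^{1/(2p)}t_k^\beta/r_1$, this proves (11).

Because $d_1<R$ and $\{d_k\}$ is unbounded, the intervals $[d_k,d_{k+1}]$ with $k\in N_j$ cover $G$. Summing (11), we obtain

$$R\,[1+I(4R)/R]^{-1/(2p)}\le C'\sum_{k\in N_j}\epsilon_k .$$

As $I$ is nondecreasing, this implies

$$\int_{2^{j+2}}^{2^{j+3}}[1+I(s)/s]^{-1/(2p)}ds\le C'\sum_{k\in N_j}\epsilon_k .$$

Each $k$ belongs to at most two of the sets $N_j$, since $t_k\le1$. Summation over $j$ shows that the integral in (C1) is finite, a contradiction. $\square$

## 5. Convergence of the Algorithm

**Theorem 5.1.** Let $M$ be a connected complete Riemannian manifold of dimension $n\ge2$, and let $p>n-1$. Assume (H), and either (C1) or (C2) with the corresponding $\beta$. Let $f:M\to\mathbb R$ be convex, and let $\{x_k\}$ be generated by Algorithm 3.1 with

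$$\sum_kt_k=\infty,\qquad\sum_kt_k^2<\infty,\qquad\sum_{k:\,x_k\in E_{r_0}}t_k^\beta<\infty .\tag{12}$$

Then $\liminf_kf(x_k)=f^*$. If $\mathcal O^*\ne\emptyset$, then $\{x_k\}$ converges to a point of $\mathcal O^*$.

**Proof.** By (1) and (12), $\sum\epsilon_k<\infty$. Suppose for the moment that $\{x_k\}$ is bounded. The curvature is bounded on compact sets, so Theorem 2.1 and (9), which holds for any $z$, provide for each $z\in M$ a constant $C_z$ with

$$d^2(x_{k+1},z)\le d^2(x_k,z)+C_zt_k^2-2t_k[f(x_k)-f(z)]/\|s_k\| .\tag{13}$$

If $\liminf_kf(x_k)>f^*$, there are $z\in M$ and $\delta>0$ such that $f(x_k)\ge f(z)+\delta$ for all large $k$. By Theorem 4.2, $\{x_k\}$ is bounded, and hence so is $\{\|s_k\|\}$. Summing (13) gives $\sum t_k<\infty$, contrary to (12). This proves the first assertion.

Now let $\mathcal O^*\neq\emptyset$. Theorem 4.2, with $z\in\mathcal O^*$, shows that $\{x_k\}$ is bounded. By the first assertion and the continuity of $f$, the sequence has a cluster point $x_*\in\mathcal O^*$. From (13),

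$$d^2(x_m,x_*)\le d^2(x_k,x_*)+C_{x_*}\sum_{i\ge k}t_i^2,\qquad m\ge k .$$

The right side tends to zero along a subsequence of indices $k$. Hence $x_m\to x_*$. $\square$

If $K\ge-\kappa$, then (H) and (C1) hold trivially and the last sum in (12) is empty. Theorem 5.1 therefore contains Theorem 5.1 of Ref. 1 and, for real-valued functions, Theorem 3 of Ref. 3.

**Corollary 5.1.** Let $M$ be a Hadamard manifold with $I(R)=O(R^{2p+1})$ for some $\kappa\ge0$ and $p>n-1$. The conclusions of Theorem 5.1 hold whenever

$$\sum t_k=\infty,\qquad\sum t_k^{2-(n-1)/(2p)}<\infty .$$

In particular, they hold for $t_k=k^{-\alpha}$ with $2/3\le\alpha\le1$.

**Proof.** Conditions (H) and (C1) hold, and $\beta>3/2$. $\square$

On surfaces the endpoint $p=n-1$ can be reached, and the hypothesis becomes one on area.

**Corollary 5.2.** Let $M$ be a Hadamard surface in which the area of $B_R(o)$ is $O(R^5)$. The conclusions of Theorem 5.1 hold whenever $\sum t_k=\infty$ and $\sum t_k^{3/2}<\infty$.

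**Proof.** Take $\kappa=0$, $p=1$, and $L=2$. Under (C1), the restriction $p>n-1$ was used only to obtain the final bound in (7). In the present case that bound follows from the Gauss–Bonnet theorem, which gives $\mathrm{hol}(T)\le\|\rho\|_{1,B_{2\ell}(x)}$. So the proof of Theorem 5.1 applies with $\beta=3/2$, provided that (C1) holds.

The length of $\partial B_R(o)$ has derivative $2\pi+I(R)$. Thus the area of $B_{2R}(o)$ is at least $R^2I(R)/2$. Hence $I(R)=O(R^3)$, which implies (C1). $\square$

The following family shows the scope of Theorem 5.1 and also its limits. From now on, $\kappa=0$.

**Example 5.1.** Let $m\ge0$ and $h>0$ be smooth functions on $\mathbb R$. On $M=\mathbb R\times\mathbb R^{n-1}$, with coordinates $(u,y)$ and origin $o$, consider the metric

$$a^2du^2+\|dy\|^2,\qquad a(u,y)=1+m(u)\Big[\sqrt{1+\|y\|^2/h(u)^2}-1\Big].$$

It dominates the Euclidean metric, so it is complete. The slices $u=\text{const}$ are flat and totally geodesic, with unit normal $\nu=a^{-1}\partial_u$. Every tangent plane has an orthonormal basis $X$, $Z+b\nu$, with $X$ and $Z$ tangent to a slice, and its curvature is $-b^2\nabla_y^2a(X,X)/a$. Since $a$ is convex in $y$, $M$ is a Hadamard manifold. Moreover,

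$$\rho\le a^{-1}mh^{-2}\big(1+\|y\|^2/h^2\big)^{-1/2},$$

with equality on the axis $y=0$. The volume element is $a\,du\,dy$. As $p>n-1$, integration in $y$ gives

$$I(R)\le C\int_{-R}^Rm^p\,h^{\,n-1-2p}\,du .\tag{14}$$

Given any smooth $\varphi>0$, choose $h$ so that $\varphi^ph^{n-1}$ is integrable, and set $m=\varphi h^2$. Then $\int_M\rho^p<\infty$, and Corollary 5.1 applies. Yet $K_{\min}=-\varphi(u)$ at the point $(u,0)$, whose distance from $o$ is $|u|$.

**Theorem 5.2.** Let $n\ge2$, $p>n-1$, and $\beta=2-(n-1)/(2p)$. Let $W:[0,\infty)\to(0,\infty)$ be smooth, with $W'/W\to0$ at infinity. Then there exist:

- (a) an $n$-dimensional Hadamard manifold with $I(R)=O\big(1+\int_0^RW^{2p}\big)$;
- (b) a $1$-Lipschitz convex function $f$ on it, with $\mathcal O^*\ne\emptyset$;
- (c) a starting point, and steps $t_k$ lying between two positive multiples of $[k\,W(\log k)]^{-1/\beta}$,

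such that $f$ is differentiable at each iterate of Algorithm 3.1 and $d(x_k,o)\to\infty$.

**Proof.** We choose a sequence that zigzags across the axis of Example 5.1 while advancing along it, and then we construct $f$. For $u\ge0$, let

$$h=(e^uW)^{-1/\beta},\qquad\theta=e^{-u}/h,\qquad m=10^4\theta^2 .$$

Extend $h>0$ and $m\ge0$ smoothly to $\mathbb R$, with $m=0$ for $u\le-1$. Since $n-1-4p=-2p\beta$, we have $m^ph^{n-1-2p}=10^{4p}W^{2p}$ for $u\ge0$. Thus (a) follows from (14).

As $u\to\infty$, we have $h'/h\to-1/\beta$ and $\theta'/\theta\to1/\beta-1$. Because $1<\beta<2$, the function $h$ is eventually decreasing, $\theta\to0$, and $h/\theta\to0$. Put

$$u_k=\log k,\qquad h_k=h(u_k),\qquad\theta_k=\theta(u_k).$$

We consider only $k\ge k_0$, with $k_0$ large. For $|u-u_k|\le1$, the values $h(u)$ and $\theta(u)$ are then within a factor $3$ of $h_k$ and $\theta_k$. If also $\|y\|\le h_k$, then $a\le2$. Furthermore, $u_{k+1}-u_k\le1/k=\theta_kh_k$.

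*The sequence.* Restricting $y$ to a line through $0$ defines a totally geodesic Hadamard surface $\Sigma\subset M$, on which we regard $y$ as a real number. Define

$$x_k=(u_k,(-1)^kh_k)\in\Sigma,\qquad t_k=d(x_k,x_{k+1}),$$

and let $v_k$ be the unit vector at $x_k$ pointing to $x_{k+1}$.

Fix $k$. By symmetry, we may assume that $x_k=(u_k,h_k)$. The point $x'=(u_k,-h_{k+1})$ satisfies $d(x',x_{k+1})\le2\theta_kh_k$, so

$$h_k\le t_k\le3h_k.\tag{15}$$

The line $u=u_k$ is a geodesic, and $u_{k+1}>u_k$. Hence $v_k=\sin\alpha\,\nu-\cos\alpha\,\partial_y$ with $\alpha\in(0,\pi)$. The law of cosines for $K\le0$, in the triangle $x_k,x',x_{k+1}$, gives $2h_k\sin(\alpha/2)\le2\theta_kh_k$. Therefore $0<\alpha<3\theta_k$.

*Separating geodesics.* For $0<\phi<3\theta_k$, let $\Gamma_\phi$ be the complete geodesic through $x_k$ with direction $\cos\phi\,\nu+\sin\phi\,\partial_y$. We claim that it avoids the connected set

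$$S=\{y=0\}\cup\{u>u_k,\ |y|\le h_k\}\subset\Sigma .$$

A unit-speed geodesic of $\Sigma$ satisfies

$$y''=(a_y/a)(1-y'^2),$$

so $y''\ge0$ wherever $y\ge0$. On the forward half of $\Gamma_\phi$, which is the part with $u>u_k$, we thus have $y>h_k$.

The backward half starts with $y=h_k$ and $-3\theta_k<y'<0$. As long as $y'<0$, $y>h_k/2$, and the elapsed time is less than $1$, we have $1-y'^2\ge1/2$ and

$$a_y=\frac{my}{h\sqrt{h^2+y^2}}\ge\frac{10^4\theta_k^2}{216\,h_k},\qquad\text{hence}\qquad y''\ge\frac{10\,\theta_k^2}{h_k}.$$

This phase lasts for a time at most $0.3h_k/\theta_k<1$, during which $y$ drops by at most $0.45h_k$. It must therefore end with $y'=0$. After that, $y$ is nondecreasing. So $y>h_k/2$ on the backward half, and the claim follows.

Thus $S$ lies on the same side of $\Gamma_\phi$ as $(u_k,0)$. In other words,

$$\langle\log_{x_k}x,\ \sin\phi\,\nu-\cos\phi\,\partial_y\rangle>0,\qquad x\in S,\quad0<\phi<3\theta_k .$$

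Since $\alpha$ is interior to this range of $\phi$, there is $\eta>0$ such that all directions from $x_k$ to $S$ make an angle at most $\pi/2-\eta$ with $v_k$. The points $o$ and $x_j$, $j>k$, belong to $S$. Their distance from $x_k$ is at least $\delta=u_{k+1}-u_k$.

For $\sigma>0$, let $H(\sigma)\subset\Sigma$ be the closed half-plane that does not contain $x_k$ and is bounded by the geodesic perpendicular to $\gamma_{v_k}$ at $\gamma_{v_k}(\sigma)$. By compactness, some $H_k=H(\sigma_k)$ contains the arc

$$\{\gamma_v(\delta):\ v\in T_{x_k}\Sigma,\ \|v\|=1,\ \angle(v,v_k)\le\pi/2-\eta\}.$$

A geodesic from $x_k$ that has entered $H_k$ cannot leave it. Hence $H_k$ contains $o$ and all $x_j$ with $j>k$.

The set $H_k$ is closed and convex in $M$. So $d(\cdot,H_k)$ is convex on $M$ and differentiable outside $H_k$. At $x_k$, it has value $\sigma_k$ and gradient $-v_k$.

*The function.* Let $b_{k_0}=1$ and $b_{k+1}=b_k\sigma_k/[2d(x_k,o)]\le b_k/2$, and define

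$$f=\sup_{k\ge k_0}\,b_k\,d(\cdot,H_k).$$

This function is convex, $1$-Lipschitz, and nonnegative, with $f(o)=0$. At $x_k$, the terms of index $j<k$ vanish, and the term of index $k$ equals $b_k\sigma_k$. The terms of index $j>k$ are at most $b_{k+1}d(x_k,o)=b_k\sigma_k/2$. All terms are $1$-Lipschitz, so $f=b_kd(\cdot,H_k)$ near $x_k$, and

$$\partial f(x_k)=\{-b_kv_k\}.$$

Algorithm 3.1, started at $x_{k_0}$, therefore generates the sequence $\{x_k\}$, and $d(x_k,o)\ge\log k$. After a shift of the index, (c) follows from (15). $\square$

**Corollary 5.3.** Let $n\ge2$, $p>n-1$, and $\beta=2-(n-1)/(2p)$.

- (a) Corollary 5.1 becomes false if $\beta$ is replaced by any larger exponent, even when $\int_M\rho^p<\infty$.
- (b) Let $W\ge1$ be smooth and nondecreasing, with $W'/W\to0$. Consider all $n$-dimensional Hadamard manifolds with $I(R)=O(R\,W(R)^{2p})$, all convex functions on them, and all steps with $\sum t_k=\infty$ and $\sum t_k^\beta<\infty$. The conclusions of Theorem 5.1 hold throughout this class if and only if $\int_1^\infty dR/W(R)=\infty$.

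**Proof.** The steps in Theorem 5.2 are $k^{-1/\beta+o(1)}$. Hence $\sum t_k=\infty$, and $\sum t_k^{\beta'}<\infty$ for each $\beta'>\beta$. For (a), take $W(u)=1/(1+u)$.

In (b), divergence of the integral implies (C1), and Theorem 5.1 applies. If the integral converges, then $\sum1/[kW(\log k)]<\infty$. The steps in Theorem 5.2 then satisfy $\sum t_k^\beta<\infty$, so that theorem gives a counterexample within the class. $\square$

## 6. Conclusions

Under (H), the subgradient algorithm needs a lower curvature bound only in an integral sense. The price is a summability exponent $\beta<2$ for the steps taken near the set where the pointwise bound fails, and $\beta\to2$ as $p\to\infty$. Under (C1), both the exponent and the integral test are optimal for convergence of the iterates, in the sense of Corollary 5.3. In those counterexamples we still have $f(x_k)\to f^*$, so they do not show optimality for the assertion about function values.

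Three further questions are not settled here. Under (C2), our results only place the best exponent between $2-(n-1)/(2p-1)$ and $2-(n-1)/(2p)$. Apart from Corollary 5.2, the range $p\le n-1$ is not covered. Finally, we do not know whether (H) can be dropped if the integrals of $\rho^p$ are normalized by volume.

## References

1. FERREIRA, O. P., and OLIVEIRA, P. R., *Subgradient Algorithm on Riemannian Manifolds*, Journal of Optimization Theory and Applications, Vol. 97, pp. 93–104, 1998.
2. WANG, X. M., *Subgradient Algorithms on Riemannian Manifolds of Lower Bounded Curvatures*, Optimization, Vol. 67, pp. 179–194, 2018.
3. FERREIRA, O. P., LOUZEIRO, M. S., and PRUDENTE, L. F., *Iteration-Complexity of the Subgradient Method on Riemannian Manifolds with Lower Bounded Curvature*, Optimization, Vol. 68, pp. 713–729, 2019; numbering as in arXiv:1808.06274.
4. ZHANG, H., and SRA, S., *First-Order Methods for Geodesically Convex Optimization*, Conference on Learning Theory, 2016; arXiv:1602.06053.
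5. BENTO, G. C., CRUZ NETO, J. X., LOPES, J. O., and MELO, I. D. L., *Subgradient Methods on Manifolds with Lower Bounded Curvature*, arXiv:2605.24780, 2026.
6. LEWIS, A. S., LÓPEZ-ACEDO, G., and NICOLAE, A., *Horoballs and the Subgradient Method*, arXiv:2403.15749, 2024.
7. CRISCITIELLO, C., and KIM, J., *Horospherically Convex Optimization on Hadamard Manifolds, Part I: Analysis and Algorithms*, arXiv:2505.16970, 2025.
8. BONNABEL, S., *Stochastic Gradient Descent on Riemannian Manifolds*, IEEE Transactions on Automatic Control, Vol. 58, pp. 2217–2229, 2013.
9. PETERSEN, P., SHTEINGOLD, S. D., and WEI, G., *Comparison Geometry with Integral Curvature Bounds*, Geometric and Functional Analysis, Vol. 7, pp. 1011–1030, 1997.
10. PETERSEN, P., and WEI, G., *Relative Volume Comparison with Integral Curvature Bounds*, Geometric and Functional Analysis, Vol. 7, pp. 1031–1045, 1997.
11. BURAGO, Y., GROMOV, M., and PERELMAN, G., *A. D. Alexandrov Spaces with Curvature Bounded Below*, Russian Mathematical Surveys, Vol. 47, No. 2, pp. 1–58, 1992.
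12. LYTCHAK, A., and NAGANO, K., *Geodesically Complete Spaces with an Upper Curvature Bound*, Geometric and Functional Analysis, Vol. 29, pp. 295–342, 2019.
13. FEDERER, H., and FLEMING, W. H., *Normal and Integral Currents*, Annals of Mathematics, Vol. 72, pp. 458–520, 1960.
14. BURACHIK, R., GRAÑA DRUMMOND, L. M., IUSEM, A. N., and SVAITER, B. F., *Full Convergence of the Steepest Descent Method with Inexact Line Searches*, Optimization, Vol. 32, pp. 137–146, 1995.
15. UDRISTE, C., *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, Dordrecht, 1994.
16. PETERSEN, P., *Riemannian Geometry*, 3rd Edition, Springer, Cham, 2016.
17. CHAVEL, I., *Riemannian Geometry: A Modern Introduction*, 2nd Edition, Cambridge University Press, Cambridge, 2006.
18. BUSER, P., and KARCHER, H., *Gromov's Almost Flat Manifolds*, Astérisque, Vol. 81, 1981.
19. RUDIN, W., *Real and Complex Analysis*, 3rd Edition, McGraw-Hill, New York, 1987.
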